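\documentclass[aps,reprint,amsmath,amssymb]{revtex4-1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Sd}{\dot S}
\begin{document}

\title{The least dissipation of feed-forward transduction\\ from a hidden Ornstein--Uhlenbeck signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent A probe that cannot couple to a hidden variable must learn about it through intermediate layers, and these dissipate energy. We determine how much of this cost is unavoidable in a stationary feed-forward chain of $N$ Markov layers, of unrestricted speed, driven by an Ornstein--Uhlenbeck signal. For linear Langevin layers of any dimension, the least dissipation that delivers a fixed amount of information is of order $N^2$. Jump layers that are almost always empty remove this cost: at every depth, they come arbitrarily close to the optimal information--dissipation front of a probe with direct access to the signal. Each intermediate layer then holds vanishing instantaneous information on the signal. If instead every layer must keep a fixed correlation with the signal, the least dissipation is of order $\sqrt N$.
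\end{abstract}

\maketitle

\noindent Cells rarely couple directly to the quantities they need to know. A signal usually reaches its reader through a sequence of noisy stages, and the energy needed to run them is a basic constraint on sensing \cite{govern}. For a single stage, the constraint is well understood. Dissipation bounds the rate at which a sensor learns \cite{horowitz,barato}, its Fisher information \cite{matrix}, and the information carried by one use of a channel that settles between symbols \cite{freitas}. Much less is known about what the intermediate stages must add. Externally timed protocols can communicate at negligible cost if they are slow \cite{landauer}. In autonomous systems, one-way couplings generally dissipate \cite{loos,barton}. Weak coupling lowers this cost for static inputs, but it was suggested that high fuel turnover remains necessary to track changing ones \cite{deshpande}. Recent analyses of linear networks relate entropy production to nonnormality \cite{nagayama} and to directed walks \cite{chotibut}, but do not address the least cost of delivering information through a chain.

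Nicoletti and Busiello \cite{NB} posed the problem in a minimal form, later extended in \cite{follow}. A hidden active bath drives a membrane, the membrane drives a probe, and both couplings are linear and one-way. By varying the probe coupling they obtained a Pareto front between information and dissipation. They also found that a probe tuned on accessible quantities can harvest more information than one tuned on the hidden variable, while dissipating more. Their optimization keeps the membrane and the form of the probe fixed. It leaves open how far the front can be moved by a better transducer, and whether being indirect has a price of its own.

In this Letter, we answer these questions at every depth. We first prove a lower bound that no linear chain can evade, and show that its order is attained. We then construct nonlinear chains for which indirect access has no price at all. Finally, we show that a bounded cost is possible only if all but boundedly many layers are nearly uncorrelated with the signal. Complete proofs are given in the Supplemental Material.

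Let the hidden signal obey
\begin{equation}
\dot\eta=-\eta+\sqrt2\,\xi_0 ,
\end{equation}
so that time is measured in units of its correlation time, and set $k_B=1$. A \emph{chain of depth $N$} is a stationary process
\begin{equation}
\eta=x_0\to x_1\to\dots\to x_N=y .
\end{equation}
Each layer $x_k$ consists of overdamped diffusing or jumping variables whose dynamics depend only on $x_k$ and $x_{k-1}$. Different layers have independent noises and never jump together. As usual, we take stationary densities to be positive and regular enough to integrate by parts. We write $\Sd_k$ for the entropy production rate of $(x_0,\dots,x_k)$, $\Sd=\Sd_N$ for the total, and $I_{y\eta}$ for the equal-time mutual information between probe and signal. The model of \cite{NB} has $N=2$ and membrane $x=x_1$. Its probe cost is $\Sd_a=\Sd_2-\Sd_1$.

The benchmark is the inequality
\begin{equation}
\Sd\ \ge\ e^{2I_{y\eta}}-1 ,
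\label{ideal}
\end{equation}
which follows from the known learning-rate bound \cite{horowitz,barato,matrix} and Stam's inequality \cite{stam}. A fast linear probe coupled directly to $\eta$ approaches equality, so we call Eq.~\eqref{ideal} the direct-access front. For a target information $I>0$, it is convenient to put $\rho=\sqrt{1-e^{-2I}}$.

Consider first the linear chains
\begin{equation}
\dot x_k=-A_kx_k+B_kx_{k-1}+\sqrt{2D_k}\,\xi_k .
\label{linear}
\end{equation}
The layers may have any finite dimensions. The matrices are arbitrary, provided that the dynamics are stable and each $D_k$ is positive definite. Our first result is that \emph{every linear chain with $I_{y\eta}\ge I$ satisfies}
\begin{align}
\Sd&\ \ge\ \frac N{16}\left[\frac{N}{\log_2(2/\rho)}-1\right],\label{lin1}\\
\rho^2&\ \le\ 2\,\Phi(\Sd/N)^N,\qquad \Phi(a)=2a\,e^{a+2\sqrt a}.\label{lin2}
\end{align}
\emph{For fixed $I$ and $N\to\infty$, the infimum $\Sd_{\rm lin}$ of $\Sd$ over these chains obeys}
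\begin{equation}
\frac{\ln2}{16}-o(1)\ \le\ \frac{\ln(1/\rho)}{N^2}\,\Sd_{\rm lin}\ \le\ 1+o(1).
\label{lin3}
\end{equation}
The restriction is already severe in the geometry of \cite{NB}. For $N=2$ and a small total budget, Eq.~\eqref{lin2} gives $I_{y\eta}\le(1+o(1))\Sd^2$, whatever the timescales and internal structure of the membrane and probe. Direct access gives $I_{y\eta}\simeq\Sd/2$.

The quadratic law comes from a speed limit. Let $K(t)$ be the response of a unit-variance linear readout of $y$ to the noise $\xi_0$ acting a time $t$ earlier. We show that
\begin{equation}
\int_0^TK(t)^2\,dt\ \le\ 4^{-N}\exp\!\big(32\,\Sd\,T/N\big).
\label{cone}
\end{equation}
This resembles a Lieb--Robinson bound \cite{LR}, except that no coupling strength or relaxation rate appears. The speed of the signal, in layers per unit time, is at most a constant times the dissipation per layer. The signal must cross $N$ layers before $\eta$ decorrelates, so the dissipation per layer must be of order $N$.

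Nonlinear layers escape this limit. Let layer $k$ be either empty, $x_k=\varnothing$, or occupied by a real number. While layer $k-1$ is empty, layer $k$ is frozen. While layer $k-1$ holds a value $u$, layer $k$ is redrawn at rate $\Gamma_k$ from
\begin{equation}
\pi_k(\cdot\,|u)=(1-w_k)\,\delta_\varnothing+w_k\,\mathcal N(u,\epsilon_k).
\label{gate}
\end{equation}
We call such a layer a \emph{gate}. The signal and the probe are always occupied, so $w_N=1$. At fixed input, each gate obeys detailed balance. The occupation variables follow the kinetic constraint of the East model of glasses \cite{east}, in which influence runs one way although the dynamics are reversible. Only the copied values dissipate, and the cost of a gate is proportional to its occupancy $w_k$. A gate that is occupied briefly but often can therefore keep its successor up to date almost for free.

Our second result is that \emph{for every $N\ge2$, $I>0$, and $\delta>0$, there is a chain of the form \eqref{gate}, with finite rates, such that}
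\begin{equation}
I_{y\eta}\ge I,\qquad \Sd\le e^{2I}-1+\delta,\qquad \Sd_{N-1}\le\delta ,
\label{free}
\end{equation}
\emph{and, in addition,}
\begin{equation}
I_{x_k\eta}\le\delta\quad(1\le k<N),\qquad I_{x_{N-1}y}\le\delta .
\label{dark}
\end{equation}
Together with Eq.~\eqref{ideal}, this identifies the optimal front exactly. At every depth, the infimum of $\Sd$ over chains delivering information $I$ is $e^{2I}-1$. The gain over all linear chains is unbounded, both as $N\to\infty$ and, for $N=2$, as $I\to0$.

Equation~\eqref{dark} bears on the tuning rule of \cite{NB}, which maximizes $\lambda I_{xy}-(1-\lambda)\Sd_{xy}$, where $\Sd_{xy}\ge0$ is the dissipation visible in $x$ and $y$. Our nearly optimal transducer scores at most $\lambda\delta$ under this rule, however much it knows about $\eta$. Equal-time information on the accessible variable is thus not, in general, a guide to information on the hidden one.

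Uninformative intermediate layers are in fact necessary in a long and cheap chain. For $0<\rho<1$, call layer $k\ge1$ \emph{$\rho$-informed} if some function of $x_k$ has correlation coefficient at least $\rho$ with $\eta$. Our third result is that \emph{in any chain, linear or not, a $\rho$-informed layer satisfies}
\begin{equation}
(\Sd_k-\Sd_{k-1})\,(1+\Sd_{k-1})\ \ge\ \kappa,\qquad \kappa=\rho^9/104 .
\label{product}
\end{equation}
\emph{A chain with $n$ such layers therefore has}
\begin{equation}
\Sd\ \ge\ \sqrt{1+2\kappa n}-1 .
\label{sqrt}
\end{equation}
\emph{Conversely, for every $N$ there is a chain whose $N$ layers are all $\rho$-informed and which has $\Sd\le C_\rho\sqrt N$, with $C_\rho$ depending only on $\rho$.}

For $N=2$, Eq.~\eqref{product} limits the probe cost studied in \cite{NB}: $\Sd_a\ge\kappa/(1+\Sd_1)$. Our construction makes $\Sd_a$ arbitrarily small while keeping $\Sd_a(1+\Sd_1)$ bounded. A probe can therefore pay less than it would with direct access, because the membrane offers it a smoother copy of the signal. The membrane must then pay in inverse proportion.

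To summarize, the least cost of feed-forward transduction from an Ornstein--Uhlenbeck signal is of order $N^2$ for linear layers, of order $\sqrt N$ if every layer must be informed, and independent of $N$ otherwise. Indirect access has no thermodynamic price of its own in this setting.

These results have definite limits. The constants in the $N^2$ and $\sqrt N$ laws are not sharp. Their lower bounds use the absence of feedback, so they do not cover the reciprocal red blood cell model in \cite{NB}. Our gates are also very fast: the rates we choose grow doubly exponentially with $N$, and we have not tried to minimize them. Finding the optimal front under a bound on the rates would show how much of the saving is available to a real signaling pathway.

\onecolumngrid
\section*{Supplemental Material}

\subsection{Entropy production and the direct-access front}

Since there is no feedback, $X_k=(x_0,\dots,x_k)$ is a Markov process. Let $p$ be its stationary density. Its diffusive coordinates have drift $b$, diffusion matrix $D$, and mean velocity $\nu=b-p^{-1}\nabla\!\cdot(Dp)$. Let $F(X,X')$ be the stationary flux of its jumps, and $F^R(X,X')=F(X',X)$. We use the standard expression \cite{seifert}
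\begin{equation}
\Sd_k=\av{\nu^TD^{-1}\nu}+\int F\ln\frac F{F^R},
\label{EP}
\end{equation}
to which the motion of each layer contributes a nonnegative term. Note that $\Sd_0=0$.

In a steady state, $\Sd_k$ also equals the total entropy flow into the baths \cite{seifert,horowitz}. Hence $\Sd_k-\Sd_{k-1}$, which we call the \emph{cost} of layer $k$, is the entropy flow from that layer. For jumps, this is the mean sum of $\ln(\text{forward rate}/\text{backward rate})$ per unit time. For a scalar diffusion with constant $D$, it is $\av{b^2/D+\partial b/\partial x_k}$.

The $\eta$ component of the velocity is $\nu_0=-\eta-\partial_\eta\ln p=-\partial_\eta\ln p(x_1,\dots,x_N|\eta)$, which has zero mean given $\eta$. The mean Fisher information of the conditional law of $\eta$ given $x_1,\dots,x_N$ is therefore
\[
\av{(\partial_\eta\ln p)^2}=1+\av{\nu_0^2}\le1+\Sd .
\]
Stam's inequality \cite{stam} states that a density on $\mathbb R$ with Fisher information $J$ has entropy at least $\frac12\ln(2\pi e/J)$. By Jensen's inequality, the information that $(x_1,\dots,x_N)$ holds on $\eta$ is at most $\frac12\ln(1+\Sd)$. This gives Eq.~\eqref{ideal}.

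\subsection{Lower bounds for linear chains}

We prove that the resolvent decays exponentially along the chain, in the spirit of Combes--Thomas estimates \cite{CT}. The work lies in controlling every matrix by dissipation alone.

A linear change of variables within each layer sets $D_k=1$. Put $q_k=\av{|\nu_k|^2}$, where $\nu_k$ is the velocity of layer $k$ in the full chain, so that $\sum_{k=0}^Nq_k=\Sd$. Let $H_k$ be the inverse covariance of $x_k$ given $X_{k-1}$, with $H_0=1$. For complex vectors, $|v|$ is the Euclidean norm and $|v|_k^2=v^\dagger H_kv$.

\emph{Step 1: dissipation controls the drift.} Fix $k\ge1$. Let $-\mathbf AX_k$ be the drift of $X_k$ and $\mathbf P$ its inverse covariance. Its velocity is $-(\mathbf A-\mathbf P)X_k$. This is the conditional mean, given $X_k$, of the corresponding velocity in the full chain. By Jensen's inequality, block row $j$ of $(\mathbf A-\mathbf P)\mathbf P^{-1/2}$ has squared Frobenius norm at most $q_j$. Thus, for $j,l\le k$,
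\begin{equation}
|u^\dagger(\mathbf A_{jl}-\mathbf P_{jl})v|\le\sqrt{q_j}\,|u|\,(v^\dagger\mathbf P_{ll}v)^{1/2}.
\label{block}
\end{equation}
Let $M$ be the coefficient of $x_{k-1}$ in $\av{x_k|X_{k-1}}$. The factorization $p(X_k)=p(X_{k-1})p(x_k|X_{k-1})$ gives
\[
\mathbf P_{kk}=H_k,\qquad \mathbf P_{k,k-1}=-H_kM,\qquad \mathbf P_{k-1,k-1}=H_{k-1}+M^TH_kM .
\]
We apply Eq.~\eqref{block} to three blocks. Block $(k,k)$ gives
\begin{equation}
A_k=H_k+E_kH_k^{1/2},\qquad \|E_k\|_{\rm op}^2\le q_k .
\label{diag}
\end{equation}
Block $(k-1,k)$, where $\mathbf A_{k-1,k}=0$ because there is no feedback, gives $\|H_k^{1/2}M\|_{\rm op}^2\le q_{k-1}$. Block $(k,k-1)$, where $\mathbf A_{k,k-1}=-B_k$, then gives
\begin{equation}
|u^\dagger B_kv|\le\sqrt{q_{k-1}}\,|u|_k|v|+\sqrt{q_k}\,|u|\,\big(|v|_{k-1}^2+q_{k-1}|v|^2\big)^{1/2}.
\label{off}
\end{equation}
Fix $s>0$ and define $\alpha_k=q_k/s$, the norm $\|v\|_k^2=|v|_k^2+s|v|^2$, and its dual $\|f\|_{k*}=|(H_k+s)^{-1/2}f|$. By the Cauchy--Schwarz inequality, Eq.~\eqref{off} implies
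\begin{equation}
\|B_kv\|_{k*}^2\le\alpha_k|v|_{k-1}^2+\alpha_{k-1}(1+\alpha_k)\,s|v|^2\le(\alpha_k+\alpha_{k-1})\,e^{\alpha_k}\,\|v\|_{k-1}^2 .
\label{Bbound}
\end{equation}

\emph{Step 2: the resolvent of one layer.} We claim that, for $\operatorname{Re}z=s$,
\begin{equation}
\|(z+A_k)^{-1}f\|_k\le e^{\sqrt{\alpha_k}}\,\|f\|_{k*}.
\label{res}
\end{equation}
Write $\av{x_k|X_{k-1}}=\mathbf MX_{k-1}$. The residual $e=x_k-\mathbf MX_{k-1}$ has covariance $H_k^{-1}$ and is uncorrelated with $X_{k-1}$. Its drift is $-A_ke$ plus a linear function of $X_{k-1}$, and its diffusion matrix is $1+\mathbf M\mathbf M^T$. Stationarity gives $A_kH_k^{-1}+H_k^{-1}A_k^T=2(1+\mathbf M\mathbf M^T)$, whence
\begin{equation}
H_kA_k+A_k^TH_k\ge2H_k^2 .
\label{lyap}
\end{equation}
Split $(z+A_k)^{-1}f=v_0+v_1$ with $v_0=(z+H_k)^{-1}f$. Diagonalizing $H_k$ shows that $\|v_0\|_k\le\|f\|_{k*}$. By Eq.~\eqref{diag},
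\[
(z+A_k)v_1=f_1:=-E_kH_k^{1/2}v_0,\qquad |f_1|\le\sqrt{q_k}\,\|f\|_{k*}.
\]
Pair this equation with $H_kv_1$, take real parts, and use Eq.~\eqref{lyap}. This gives $s|v_1|_k^2+|H_kv_1|^2\le|H_kv_1||f_1|$, so $|v_1|_k\le|f_1|/(2\sqrt s)$. Pairing it with $v_1$ instead and using Eq.~\eqref{diag} gives
\[
\|v_1\|_k^2\le|v_1|\big(|f_1|+\sqrt{q_k}\,|v_1|_k\big)\le\frac{\|v_1\|_k}{\sqrt s}\,|f_1|\Big(1+\frac{\sqrt{\alpha_k}}2\Big).
\]
Hence $\|v_0+v_1\|_k\le(1+\sqrt{\alpha_k}+\alpha_k/2)\|f\|_{k*}$, which proves Eq.~\eqref{res}.

\emph{Step 3: propagation.} Write $x_k(t)=\int_0^\infty K_k(t')\xi_0(t-t')\,dt'$ plus terms independent of $\xi_0$. The Laplace transforms satisfy
\[
\hat K_0(z)=\frac{\sqrt2}{1+z},\qquad \hat K_k=(z+A_k)^{-1}B_k\hat K_{k-1}.
\]
Put $a=\Sd/(Ns)$. The inequality of arithmetic and geometric means and the concavity of the square root give
\[
\prod_{k=1}^N(\alpha_k+\alpha_{k-1})\,e^{\alpha_k+2\sqrt{\alpha_k}}\le\Phi(a)^N .
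\]
If the readout $\ell^Ty$ has unit variance, then $\ell^TH_N^{-1}\ell\le1$, so $|\ell^Tv|\le\|v\|_N$. For $K=\ell^TK_N$, Eqs.~\eqref{Bbound} and \eqref{res} now give
\begin{equation}
|\hat K(z)|^2\le\Phi(a)^N\frac{2(1+s)}{|1+z|^2}\quad(\operatorname{Re}z=s),\qquad\int_0^\infty e^{-2st}K(t)^2\,dt\le\Phi(a)^N,
\label{master}
\end{equation}
where the second bound follows from the first by Plancherel's theorem. If $\Sd=0$, then $K=0$. Otherwise choose $s=16\Sd/N$. Since $\Phi(1/16)=e^{9/16}/8<1/4$, we obtain Eq.~\eqref{cone}.

\emph{Step 4: information.} The variables are jointly Gaussian, so $I_{y\eta}\ge I$ means that some unit-variance linear readout satisfies
\[
\rho\le\av{\eta\,\ell^Ty}=\sqrt2\int_0^\infty e^{-t}K(t)\,dt=\sqrt2\,\hat K(1).
\]
Taking $z=s=1$ in Eq.~\eqref{master} proves Eq.~\eqref{lin2}.

Next, split the integral at $T$ and apply the Cauchy--Schwarz inequality to each part. Using Eq.~\eqref{cone} before $T$ and $\int_0^\infty K^2\le1$ after $T$, we get
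\begin{equation}
\rho\le2^{-N}e^{sT}+e^{-T},\qquad s=16\Sd/N .
\end{equation}
The choice $T=N\ln2/(1+s)$ gives $\rho\le2^{1-N/(1+s)}$, which is Eq.~\eqref{lin1}. The choice $T=\ln(1/\rho)+1/N$ gives $sT\ge N\ln2+\ln[\rho(1-e^{-1/N})]$, which implies the lower bound in Eq.~\eqref{lin3}.

\subsection{A linear chain with quadratic cost}

Take scalar layers with
\begin{equation}
\dot x_k=-\gamma(x_k-x_{k-1})+\sqrt{2\gamma\epsilon}\,\xi_k .
\label{uniform}
\end{equation}
Layer $k$ costs $(\gamma/\epsilon)[\av{(x_k-x_{k-1})^2}-\epsilon]$. Its own noise contributes exactly $\epsilon$ to this mean square. With $G=\gamma^2/(\gamma^2+\omega^2)$, the remainder has spectral density
\[
(1-G)\Big[\frac{2G^{k-1}}{1+\omega^2}+\frac{2\epsilon}\gamma\sum_{j=1}^{k-1}G^j\Big]\le\frac2{\gamma^2+\omega^2}+\frac{2\epsilon}\gamma\,G .
\]
The right-hand side integrates against $d\omega/2\pi$ to $1/\gamma+\epsilon$. Each layer therefore costs at most $1/\epsilon+\gamma$.

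Moreover, $\av{y\eta}=(1+1/\gamma)^{-N}\ge e^{-N/\gamma}$. Since $G^j\le(1+j\omega^2/\gamma^2)^{-1}$, we also have $\av{y^2}\le1+\epsilon\sum_{j\le N}j^{-1/2}\le1+2\epsilon\sqrt N$. With $\epsilon=N^{-3/4}$, correlation $\rho$ is reached for some $\gamma=(1+o(1))N/\ln(1/\rho)$. Then $\Sd\le N\gamma+N^{7/4}$, which completes the proof of Eq.~\eqref{lin3}.

\subsection{Gated chains}

We allow a more general source, as it will be needed in the last section. Let $u_0(t)$ be a stationary centered Gaussian process with
\begin{equation}
\Delta(t):=\tfrac12\av{[u_0(t)-u_0(0)]^2}\le D_*t+C_*\min(t,t^2).
\label{source}
\end{equation}
Feed it into gates $1,\dots,N-1$ of the form \eqref{gate}. A \emph{readout at level $k\le N$} is an extra variable driven by gate $k-1$, or by the source if $k=1$. It follows the same rule with its own clock of rate $\Gamma_k$, but with occupancy $1$ and variance $\epsilon$.

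\emph{Lemma.} Fix $N$ and $\epsilon>0$. For every sufficiently small $h>0$, the parameters can be chosen so that:
\begin{enumerate}
\item[(i)] each gate has $w_k=h\epsilon_k\le h\epsilon$ and costs at most $(D_*+2C_*+1)h$;
\item[(ii)] each readout costs at most $(D_*+4C_*Nh)/\epsilon+h$;
\item[(iii)] each readout equals $u_0(t-\tau)$ plus independent centered noise of variance at most $(1+h)\epsilon$, where $\tau\ge0$ is independent of $u_0$ and $\av{\min(\tau,1)}\le2Nh$.
\end{enumerate}

\emph{Construction of the steady state.} Give each gate a Poisson clock of rate $\Gamma_k$. Attach to each ring an independent coin of bias $w_k$ and an independent Gaussian noise. A ring is \emph{effective} if the preceding gate is occupied. The effective rings form a stationary point process $\Xi_k$ of intensity $\gamma_k=\Gamma_kw_{k-1}$, with $w_0=1$. The state of the gate is the one drawn at its last effective ring. Such a ring exists: if $\Xi_{k-1}$ extends to $-\infty$, the independent coins keep gate $k-1$ occupied for an infinite total time in the past, so $\Xi_k$ extends to $-\infty$ too.

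Define time stamps by $T_0(t)=t$ and $T_k(t)=T_{k-1}(t')$, where $t'$ is the last point of $\Xi_k$ not later than $t$. They are nondecreasing and depend only on the clocks and coins. The age $\tau_k(t)=t-T_k(t)$ is stationary. Given the clocks and coins, an occupied gate holds $u_0(T_k(t))$ plus one Gaussian noise from each level up to $k$. These noises have total variance $V_k=\epsilon_1+\dots+\epsilon_k$, with $V_0=0$. Every occupied variable contains a noise of its own, so on each occupation pattern the stationary law is a mixture of uniformly nondegenerate Gaussians. It thus has the regularity assumed in the main text.

All of this, and the next two estimates, apply also to a readout, with $(w_k,\epsilon_k)$ replaced by $(1,\epsilon)$.

\emph{Cost.} Let $u^-$ and $u$ be the inputs at two consecutive points of $\Xi_k$. At the second point, the gate jumps from $v\sim\pi_k(\cdot|u^-)$ to $v'\sim\pi_k(\cdot|u)$. The entropy flow is $\ln[\pi_k(v'|u)/\pi_k(v|u)]$, and its mean over $v$ and $v'$ is
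\[
\frac{w_k\,(u-u^-)^2}{2\epsilon_k}.
\]
At each level, the noises contained in $u$ and $u^-$ are either identical or independent. Given the clocks and coins, the mean of $(u-u^-)^2/2$ is therefore at most $\Delta(J)+V_{k-1}$, where $J$ is the jump of $T_k$ at the second point.

The age grows at unit rate and drops by $J$ at each ring. By stationarity, for any nondecreasing $C^1$ function $f$, the drops of $f(\tau_k)$ add up at mean rate $\av{f'(\tau_k)}$. For unbounded $f$, this follows by truncation and monotone convergence. Taking $f(\tau)=\tau$ shows that the jumps $J$ add up at mean rate $1$.

Now take $f(\tau)=\int_0^\tau\min(t,1)\,dt$. By convexity, each drop is at least $f(J)\ge\frac12\min(J,J^2)$. Hence the values $\min(J,J^2)$ add up at mean rate at most $2m_k$, where $m_k=\av{\min(\tau_k,1)}$. With Eq.~\eqref{source},
\begin{equation}
\text{cost at level }k\ \le\ \frac{w_k}{\epsilon_k}\big(D_*+2C_*m_k+\gamma_kV_{k-1}\big).
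\label{cost}
\end{equation}

\emph{Age.} Let $P_k(t)$ be the probability that $\Xi_k$ misses a given interval of length $t$. Put $b_k=\int_0^1P_k(t)\,dt$ and $b_0=0$. Let $\Lambda$ be the time for which gate $k-1$ is occupied during $[0,t]$, divided by $w_{k-1}$. Then $P_k(t)=\av{e^{-\gamma_k\Lambda}}$ and $\av\Lambda=t$. For $k=1$, $\Lambda=t$ exactly.

For $k\ge2$, the occupations of gate $k-1$ at times $t_1$ and $t_2$ use the same coin if no point of $\Xi_{k-1}$ separates them, and independent coins otherwise. Their covariance is $w_{k-1}(1-w_{k-1})P_{k-1}(|t_1-t_2|)$. So $\operatorname{var}\Lambda\le2t\,b_{k-1}/w_{k-1}$ for $t\le1$. Chebyshev's inequality for the event $\Lambda<t/2$, together with $\min(1,x)\le\sqrt x$, gives
\begin{equation}
P_k(t)\le e^{-\gamma_kt/2}+\sqrt{\frac{8b_{k-1}}{w_{k-1}t}},\qquad\text{hence}\qquad b_k\le\frac2{\gamma_k}+6\sqrt{\frac{b_{k-1}}{w_{k-1}}}.
\label{rec}
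\end{equation}
Suppose that, for each $j\le k$, the interval $[-(k-j+1)h,-(k-j)h]$ contains a point of $\Xi_j$. Then $T_k(0)\ge T_{k-1}(-h)\ge\dots\ge-kh$. Since $P_j(h)\le b_j/h$ for $h\le1$, a union bound gives
\begin{equation}
m_k\le kh+\sum_{j\le k}b_j/h .
\label{age}
\end{equation}

\emph{Parameters.} Start from $\beta_N=h^2$ and $\epsilon_N=\epsilon$. Going upstream, set
\[
\gamma_k=\frac4{\beta_k},\qquad\epsilon_{k-1}=\frac{h\,\epsilon_k}{2\gamma_k},\qquad w_{k-1}=h\,\epsilon_{k-1},\qquad\beta_{k-1}=w_{k-1}\Big(\frac{\beta_k}{12}\Big)^2,
\]
where the last three assignments are made for $k\ge2$. Finally, set $\Gamma_k=\gamma_k/w_{k-1}$. For small $h$, all gate occupancies are below $1$.

By induction, Eq.~\eqref{rec} gives $b_k\le\beta_k\le h^2$. Equation~\eqref{age} then gives $m_k\le2Nh$. The variances at least halve at each step upstream, so $\gamma_kV_{k-1}\le h\epsilon_k\le h\epsilon$. This proves (iii), and inserting these bounds in Eq.~\eqref{cost} proves (i) and (ii). \hfill$\square$

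\medskip
To prove Eq.~\eqref{free}, take $u_0=\eta$ and let $y$ be the readout at level $N$. Here $\Delta(t)=1-e^{-t}\le t$, so $D_*=1$ and $C_*=0$. The lemma gives $\Sd_{N-1}\le2Nh$ and $\Sd\le1/\epsilon+2Nh$.

By (iii), $\av{y\eta}=\av{e^{-\tau}}\ge1-2Nh$ and $\av{y^2}\le1+(1+h)\epsilon$. Because $\eta$ is Gaussian, a correlation coefficient $r$ with $y$ implies $I_{y\eta}\ge-\frac12\ln(1-r^2)$. Thus $\liminf_{h\to0}I_{y\eta}\ge\frac12\ln(1+1/\epsilon)$. Choosing $1/\epsilon=e^{2I}-1+\delta/2$ and then $h$ small proves Eq.~\eqref{free}.

For Eq.~\eqref{dark}, note that the occupation of gate $k$ is independent of $\eta$. When occupied, the gate holds an input of variance at most $2$, for small $h$, plus independent Gaussian noise of variance $\epsilon_k$. The capacity of the Gaussian channel gives
\[
I_{x_k\eta}\le\tfrac12w_k\ln(1+2/\epsilon_k)\le w_k/\epsilon_k=h .
\]
Likewise, conditioning on the occupation of gate $N-1$ and using the probe's own noise gives
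\[
I_{x_{N-1}y}\le H_{\rm b}(w_{N-1})+\tfrac12w_{N-1}\ln(1+2/\epsilon),
\]
where $H_{\rm b}$ is the binary entropy. Both bounds vanish as $h\to0$.

\subsection{The cost of informed layers}

\emph{Lower bound.} Suppose that layer $k$ is $\rho$-informed, and put $\mu=\av{\eta|x_k}$. Then $\av{\mu^2}\ge\rho^2$ and $\av{\mu^4}\le3$. H\"older's inequality gives $\av{|\mu|}\ge c:=\rho^3/\sqrt3$.

Let $\pi_X$ be the law of $x_k$ given $X_{k-1}=X$, and set $g(X)=\int\operatorname{sgn}(\mu)\,d\pi_X$. Then $|g|\le1$ and $\av{\eta g}\ge c$. In what follows, $\nu$, $D$, $F$, and $\nabla$ refer to the process $X_{k-1}$. Write $\delta g=g(X')-g(X)$ and define
\[
\mathcal E=\av{\nabla g^TD\nabla g}+\tfrac12\int F\,(\delta g)^2 .
\]
We bound $\mathcal E$ from above by the cost of layer $k$, and from below in terms of the dissipation upstream.

Adding layer $k$ changes the upstream velocity from $\nu$ to $\nu-D\nabla\ln\pi_X$, and the upstream flux from $F$ to $F\pi_X$. The score $\nabla\ln\pi_X$ has zero mean given $X$. Dropping the nonnegative contribution of layer $k$'s own motion from Eq.~\eqref{EP}, we obtain
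\begin{equation}
\Sd_k-\Sd_{k-1}\ \ge\ \av{(\nabla\ln\pi_X)^TD\,\nabla\ln\pi_X}+\int F\,D_{\rm KL}(\pi_X\|\pi_{X'})\ \ge\ \mathcal E .
\label{upperE}
\end{equation}
The last step uses the Cauchy--Schwarz inequality on $\nabla g=\int\operatorname{sgn}(\mu)\,\nabla\ln\pi_X\,d\pi_X$, and Pinsker's inequality in the form $D_{\rm KL}\ge\frac12(\delta g)^2$. The first inequality also shows that every layer, informed or not, has nonnegative cost.

Now let $\varphi(\eta)=\sin(\omega\eta)/\omega$ with $\omega^2=c/4$, and put $\psi=\eta\varphi'-\varphi''$. Then
\[
\av{|\psi-\eta|}\le\omega^2\av{|\eta|+|\eta|^3/2}\le2\omega^2,
\]
so $\av{\psi g}\ge c/2$. Since $\eta$ does not jump, stationarity of $\av{\varphi g}$ reads $\av{\nu\cdot\nabla(\varphi g)}+\int F\varphi\,\delta g=0$. Integration by parts, with $\nu_0=-\eta-\partial_\eta\ln p$, gives $\av{\nu_0\varphi'g}=\av{\varphi'\partial_\eta g}-\av{\psi g}$. Therefore
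\begin{equation}
\av{\psi g}=\av{\varphi'\partial_\eta g}+\av{\varphi\,\nu\cdot\nabla g}+\tfrac12\int(F-F^R)\,\varphi\,\delta g .
\end{equation}
The first term is at most $\sqrt{\mathcal E}$. We bound the other two as in the entropic bounds on currents of \cite{shiraishi,dechant}. The inequality $(a-b)^2/(a+b)\le\frac12(a-b)\ln(a/b)$ gives
\[
\av{\nu^TD^{-1}\nu}+\int\frac{(F-F^R)^2}{F+F^R}\le\Sd_{k-1}.
\]
By the Cauchy--Schwarz inequality and $|\varphi|\le1/\omega$, those two terms add up to at most $\omega^{-1}(\Sd_{k-1}\mathcal E)^{1/2}$. Hence
\[
\frac{c^2}4\le(1+\omega^{-2})(1+\Sd_{k-1})\,\mathcal E\le\frac5c\,(1+\Sd_{k-1})\,\mathcal E .
\]
Since $c^3/20\ge\rho^9/104$, combining this with Eq.~\eqref{upperE} proves Eq.~\eqref{product}. It follows that $(1+\Sd_k)^2-(1+\Sd_{k-1})^2$ is at least $2\kappa$ at each informed layer. It is nonnegative at the others, and summing over $k$ proves Eq.~\eqref{sqrt}.

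\emph{Upper bound.} The first layer makes a smooth copy of the signal, and gates distribute this copy. Choose $\gamma\ge1$ and $\epsilon>0$, depending only on $\rho$, such that
\begin{equation}
\frac\gamma{\gamma+1}>\rho\,\sqrt{1+1/\gamma+\epsilon}.
\label{choice}
\end{equation}
For $0<D_*\le1$, let the first layer be
\[
\dot u_0=-\gamma(u_0-\eta)+\sqrt{2D_*}\,\xi_1 .
\]
By the estimate for Eq.~\eqref{uniform}, it costs at most $\gamma/D_*+\gamma$. It also has $\av{u_0\eta}=\gamma/(\gamma+1)$ and $\av{u_0^2}\le1+1/\gamma$.

We check Eq.~\eqref{source}. The layer's own noise contributes at most $D_*t$ to $\Delta(t)$. The remaining part of $u_0$ is a moving average of $\eta$, so it contributes at most $t$. Its derivative has variance $\gamma^2/(\gamma+1)$, so it also contributes at most $\gamma t^2/2$. Thus Eq.~\eqref{source} holds with $C_*=\gamma$.

Apply the lemma to this source. For $2\le k\le N$, let layer $k$ consist of the gate and a readout at level $k-1$. Both depend only on layer $k-1$. By (iii) and Eq.~\eqref{choice}, every layer is $\rho$-informed once $h$ is small. By (i) and (ii), for small enough $h$ each layer after the first costs at most $2D_*/\epsilon$. Therefore
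\begin{equation}
\Sd_1\le\frac{2\gamma}{D_*},\qquad\Sd-\Sd_1\le\frac{2(N-1)D_*}\epsilon .
\end{equation}
Taking $D_*=N^{-1/2}$ gives $\Sd\le2(\gamma+1/\epsilon)\sqrt N$. Taking instead $N=2$ and $D_*\to0$ gives $\Sd_a\to0$ with $\Sd_a(1+\Sd_1)$ bounded, as stated in the main text.

\end{document}
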